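# Optimal designs with model-free error control for dose finding studies with an active control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dette, Kettelhake and Bretz (2014) derived locally optimal designs for estimating the dose of a new drug that matches an active control. These designs presuppose a dose response model, an exponential family and a parameter value. We show that in a continuously monitored trial their asymptotic precision is compatible with an error guarantee that uses none of the three.

We construct a sequential design and intervals that cover the target dose simultaneously at all sample sizes $N$, with prescribed probability. Coverage requires only that a fixed comparison score, such as the sign of the drug–control difference, has a known second moment bound and a mean that changes sign only at the target. Suppose that this crossing has positive slope and that one of finitely many smooth, identifiable working models is correct. Then the length is asymptotic in probability to $(8\psi^*\log\log N/N)^{1/2}$, where $\psi^*$ is the variance of the locally optimal design. For almost every parameter no sequential design improves this constant, even if coverage is required only in the correct model. If all working models are wrong but the responses are regular, the same procedure attains the constant of the best two-arm trial at the target dose.

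For a fixed sample size, natural exponential families and subexponentially small error probabilities, full protection against model failure has a positive price. We determine it exactly, together with all intermediate trade-offs.

## 1 Introduction

Many dose finding studies compare a new compound with a marketed drug. Their main object is the target dose, at which the two treatments have the same expected effect. Optimal designs for this quantity were introduced by Dette, Kiss, Benda and Bretz (2014) for normal responses. Dette, Kettelhake and Bretz (2014), cited below as DKB, extended the theory to exponential families. They found that these *AC-optimal* designs change substantially with the assumed distribution. For discrete data the designs may treat no patient near the target dose, so that the conclusion of the trial rests entirely on the model.

Parts of this difficulty are well understood. Unknown parameters can be learned during the trial [see Chaudhuri and Mykland (1993), Freise, Gaffke and Schwabe (2023)], and several candidate models can be carried along [see Bornkamp et al. (2011)]. The resulting inference remains model-based. Alternatively, the dose with a given mean response can be estimated at the parametric rate without a model [see Lai and Robbins (1979), Tang, Banerjee and Michailidis (2011), Yu, Banerjee and Ritov (2025)]. This gives up any gain that a correct model offers.

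One would expect the choice between the two to be unavoidable, since intervals that are valid on a large class typically gain little on a submodel [see Low (1997), Armstrong and Kolesár (2018)]. The purpose of this paper is to show that, asymptotically, it can be avoided if the trial may be stopped at any time. The appropriate intervals are then confidence sequences [see Darling and Robbins (1967), Howard et al. (2021)]. Their length must in general carry a factor $(\log\log N)^{1/2}$ [see Farrell (1964), Duchi and Haque (2024)].

We obtain three results under the regularity conditions of Section 2.

- First, the locally AC-optimal variance determines the best constant in this law, over all sequential designs and for almost every parameter.
- Second, one procedure attains this constant in each of finitely many working models, while its coverage needs only a sign condition on a comparison with the control. If no working model is correct, it attains the two-arm constant. Within a common natural exponential family, this is at most four times the constant of any model that leaves the control mean free.
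- Third, for a fixed sample size we find the exact trade-off between the error exponents inside and outside a model with natural exponential families. If the two exponents are equal, the model is of no use at all.

To our knowledge, no earlier dose finding procedure combines the model-based optimal constant with finite-sample coverage outside the model.

The construction separates two tasks. The model proposes confidence limits and bears the cost of repeated analyses. A vanishing fraction of the patients checks these limits against the control, and error probability is spent only when a check fails. Several ingredients are borrowed. Reusing the level after a rejection is the principle of fixed-sequence and fallback testing [see Hsu and Berger (1999), Wiens (2003), Tian and Ramdas (2021)]. Separating search from verification appears in Karnin (2016), and open-ended sign tests were used for root finding by Frazier, Henderson and Waeber (2019). The lower bounds use changes of measure in the tradition of Chernoff (1959) and Farrell (1964).

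Section 2 introduces the models. Section 3 treats monitored trials and Section 4 trials of fixed size. All proofs are in the Appendix. Throughout, any dose in an interval may be given and responses are available without delay.

## 2 Modeling active-controlled studies with and without parametric assumptions

Let $\mathcal D=[L,R]$ be the dose range and $\mathcal X=\mathcal D\cup\{C\}$, where the isolated point $C$ denotes the control. A *response law* $P$ assigns a distribution $P_x$ on $\mathbb R$ to each $x\in\mathcal X$. When they exist, $\eta(d)$ and $\Delta$ denote the means of $P_d$ and $P_C$.

A *sequential design* chooses the treatment $x_i$ of patient $i$ from the earlier data and external randomization. Given these, the response $Y_i$ has distribution $P_{x_i}$. After $N$ patients a closed, possibly empty, interval $J_N\subset\mathcal D$ of length $|J_N|$ is reported. For $\alpha\in(0,1)$, these intervals form a *confidence sequence* for the target dose $d^*$ on a class of laws if every member of the class satisfies
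$$P(d^*\in J_N\text{ for all }N)\ge 1-\alpha .\tag{2.1}$$

We first describe the class on which (2.1) will hold. Fix a measurable score $s:\mathbb R^2\to\mathbb R$ and put $q(d)=\mathbb E\,s(Y,Z)$, where $Y\sim P_d$ and $Z\sim P_C$ are independent. Let $\mathcal P$ consist of all pairs $(P,d^*)$ with $d^*\in\mathcal D$ and
$$\mathbb E\,s^2(Y,Z)\le1,\qquad (d-d^*)\,q(d)\ge0\qquad\text{for all }d\in\mathcal D.\tag{2.2}$$
The crossing is called *transversal* if $L<d^*<R$ and $\liminf_{d\to d^*}q(d)/(d-d^*)>0$.

**Example 2.1.** Condition (2.2) requires neither continuity nor monotonicity.

(a) Let $s(y,z)=\operatorname{sign}(y-z)$. Then (2.2) holds whenever $P_d$ is stochastically smaller than $P_C$ for $d<d^*$ and stochastically larger for $d>d^*$. This includes every increasing curve in every natural exponential family common to drug and control, and the family need not be known. If $\tau_d$ is the difference of the natural parameters, conditioning on the unordered pair $\{Y,Z\}$ gives $q(d)=\mathbb E\tanh(\tau_d|Y-Z|/2)$. Hence an interior crossing is transversal if $\eta'(d^*)>0$.

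(b) The same score covers normal responses with unknown and unequal variances, for which $q(d)=2\Phi\{(\eta(d)-\Delta)/(\sigma_1^2+\sigma_2^2)^{1/2}\}-1$.

(c) The score $s(y,z)=(y-z)/B$ covers arbitrary distributions with $\mathbb E(Y-Z)^2\le B^2$, provided that $\eta-\Delta$ is nonpositive below $d^*$ and nonnegative above it.

We next describe the models in which efficiency is sought. As in DKB, a *working model* has densities
$$f(y\mid x,\theta)=\exp\{\tau(x,\theta)^TT(y)-\kappa(\tau(x,\theta))\},\qquad\theta\in\Theta,$$
where $T$, $\kappa$ and the dominating measure may differ between drug and control. Let $I(x,\theta)$ be the Fisher information. For an approximate design $\xi$, that is, a probability measure on $\mathcal X$, put $M(\xi,\theta)=\int I(x,\theta)\,d\xi(x)$. Let $\xi_0$ give mass $1/2$ to $C$ and spread the rest uniformly over $\mathcal D$. We always assume the following.

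- **(W1)** $\Theta$ is a compact convex subset of a Euclidean space with nonempty interior. The function $\tau$ takes values in the interior of the natural parameter space. It is continuous on $\mathcal X\times\Theta$, together with its first two derivatives in $\theta$.
- **(W2)** Different parameters give different response laws, and $M(\xi_0,\theta)$ is nonsingular.
- **(W3)** The equation $\eta(d)=\Delta$ has a unique solution $d^*(\theta)$. It lies in $(L,R)$ and is twice continuously differentiable in $\theta$, with $\nabla d^*\ne0$.

The AC-criterion and its optimal value are
$$\psi(\xi,\theta)=\nabla d^*(\theta)^TM^-(\xi,\theta)\nabla d^*(\theta),\qquad \psi^*(\theta)=\min_\xi\psi(\xi,\theta),$$
where $\psi=\infty$ if $\nabla d^*$ is not in the range of $M$. Optimal designs may be singular and need not be unique.

Outside the working models, we call a response law *regular* if:

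- $P_d$ is weakly continuous in $d$, and each absolute moment of $P_x$ is bounded in $x$;
- $\eta$ is twice continuously differentiable and equals $\Delta$ only at one point $d^*\in(L,R)$, where $\beta=\eta'(d^*)>0$;
- the standard deviations $\sigma_1$ of $P_{d^*}$ and $\sigma_2$ of $P_C$ are positive.

Two constants will appear repeatedly:
$$\psi_2=\frac{(\sigma_1+\sigma_2)^2}{\beta^2},\qquad \psi_3=\frac{(\sqrt2\,\sigma_1+\sigma_2)^2}{\beta^2}.$$
The first corresponds to a comparison of sample means in a two-arm trial at $d^*$ and $C$, with optimal allocation.

Finally, call a working model *natural* if $T(y)=y$, $\theta=(\vartheta,\Delta)$, and the mean $\eta(d,\vartheta)$ is continuously differentiable with positive derivative in $d$. We use $\beta,\sigma_1,\sigma_2,\psi_2,\psi_3$ in the same way for these models. Write $\xi=(1-w)\tilde\xi+w\delta_C$. Let $M_1(\tilde\xi)$ be the information on $\vartheta$, and put $\tilde c=\nabla_\vartheta\eta(d^*,\vartheta)$. Implicit differentiation gives, as in Theorem 4.1 of DKB,
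$$\beta^2\psi(\xi,\theta)=\frac{\tilde c^TM_1^-(\tilde\xi)\tilde c}{1-w}+\frac{\sigma_2^2}{w},\qquad \psi^*=\frac{(\sigma_*+\sigma_2)^2}{\beta^2},\tag{2.3}$$
where $\sigma_*^2=\min_{\tilde\xi}\tilde c^TM_1^-(\tilde\xi)\tilde c$. The one-point design at $d^*$ shows that $\sigma_*\le\sigma_1$.

## 3 Optimal designs for continuously monitored trials

For $N\ge3$ define
$$\ell_N(\psi)=\Big(\frac{8\psi\log\log N}{N}\Big)^{1/2}.$$
The first result shows that the locally optimal design is a benchmark for every sequential design.

**Theorem 3.1.** *Consider a working model, any sequential design and any intervals $J_N$. For Lebesgue almost every $\theta\in\Theta$ and every $c\in(0,1)$,*
$$\liminf_{N\to\infty}P_\theta\Big(d^*(\theta)\in J_1\cap\dots\cap J_N,\ \ |J_N|\le c\,\ell_N(\psi^*(\theta))\Big)=0 .$$
*In particular, a confidence sequence on this model satisfies $\liminf_N P_\theta(|J_N|\le c\,\ell_N(\psi^*(\theta)))\le\alpha$ for almost every $\theta$.*

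Our main result is that this bound can still be attained when coverage is required on all of $\mathcal P$.

**Theorem 3.2.** *Fix $\alpha\in(0,1)$, a score $s$ and finitely many working models. There are a sequential design and intervals $J_N$ with the following properties.*

*(a) Inequality (2.1) holds for every $(P,d^*)\in\mathcal P$.*

*In (b) and (c), assume that $(P,d^*)\in\mathcal P$ has a transversal crossing and that $\eta(d^*)=\Delta$.*

*(b) If $P$ belongs to at least one working model, then $|J_N|/\ell_N(\psi^*)\to1$ in probability. Here $\psi^*$ is the smallest of the locally optimal values at $P$ among the working models containing $P$.*

*(c) If $P$ is regular and belongs to no working model, then $|J_N|/\ell_N(\psi_2)\to1$ in probability.*

Thus a wrong model affects only the length of the intervals. The next statement bounds this effect and shows in which sense (c) is optimal.

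**Corollary 3.1.** *(a) Every natural working model satisfies $\psi^*\le\psi_2\le(1+\sigma_1/\sigma_2)^2\psi^*$. If drug and control belong to the same family, then $\psi_2\le4\psi^*$.*

*(b) Let $P$ be regular, with responses in natural exponential families and natural parameters in the interior. Then $P$ is an interior point of a two-parameter working model on which $\psi^*\equiv\psi_2$. Hence the bound of Theorem 3.1 holds with $\psi_2$ at almost every law in that model.*

**Example 3.1.** Consider Poisson responses with $\eta(d)=\vartheta d$ and $L>0$. The information on $\vartheta$ at dose $d$ is $d/\vartheta$, so the AC-optimal design uses only the dose $R$ and the control. By (2.3),
$$\psi^*/\psi_2=\big(1+\sqrt{d^*/R}\,\big)^2/4,$$
which shows that the factor four is sharp. Take this as the only working model and use the sign score. If the model is correct, our design treats all but a vanishing fraction of the patients at $R$ or $C$. Its intervals are nevertheless valid for every increasing curve and every common natural exponential family.

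### 3.1 Auditing an arbitrary design

Put $n_1=1$ and, for $k,j\ge1$,
$$\varepsilon_k=\{\log(k+2)\}^{-1/6},\qquad n_{k+1}=\lceil(1+\varepsilon_k)n_k\rceil,\qquad A_k=\lceil\varepsilon_k^2n_k\rceil,$$
$$\gamma_k=\frac1{\varepsilon_k\sqrt{A_k}},\qquad\alpha_j=\frac{\alpha}{2j(j+1)}.$$

A *working design* is any sequential design that uses only the data of its own patients and proposes an interval $[a_k,b_k]$ after $n_k$ of them. The trial proceeds in rounds. In round $k$ the working design is first continued until it has $n_k$ patients. Then $A_k$ pairs of further patients are used for the upper limit, and $A_k$ pairs for the lower limit.

For the upper limit we keep a reported value, initially $R$, and a counter $j$, initially $1$. Round $k$ has three steps.

1. If no audit is open, open audit $k$. Its candidate $v_k$ is the point of $\mathcal D$ nearest to $b_k+\gamma_k$.
2. Let $i\le k$ be the index of the open audit. In each of the $A_k$ pairs, give one patient the dose $v_i$ and the other the control. Let $S$ be the sum of the scores of all $m=A_i+\dots+A_k$ pairs of this audit.
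3. If
$$S\ge\frac{\sqrt{A_i}}{\alpha_j}+\frac m{\sqrt{A_i}},\tag{3.1}$$
*accept*: report $v_i$, close the audit and leave $j$ unchanged. If (3.1) fails and $m\ge i^2A_i$, *abandon*: close the audit and increase $j$ by one. Otherwise the audit stays open.

The lower limit is treated in the same way, with its own counter, initial value $L$, candidates nearest to $a_k-\gamma_k$ and score $-s$. Round $k$ ends after $N_k=n_k+4\sum_{i\le k}A_i$ patients. The interval $J_N$ lies between the limits reported after the last completed round, and is empty if they cross.

**Theorem 3.3.** *(a) For every working design, these intervals satisfy (2.1) on $\mathcal P$.*

*(b) We have $N_k\sim n_k\sim n_{k+1}$, $\log\log n_k\sim\log k$ and $\gamma_k=o(\ell_{n_k}(1))$.*

*(c) Let $(P,d^*)\in\mathcal P$ have a transversal crossing. Suppose that, almost surely, $b_k-a_k\to0$ and $d^*\in[a_k,b_k]$ for all large $k$. Then*
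$$P\big(J_{N_k}=[a_k-\gamma_k,\ b_k+\gamma_k]\big)\to1 .$$

No uniformity in $P$ is required in (c). It therefore remains to find proposals that are eventually correct.

### 3.2 The working design

We average one-step estimates [cf. Luedtke and van der Laan (2016)] and select models by a distance test [cf. Dembo and Peres (1994)]. The working design has *pilot* and *main* patients. Pilot treatments are drawn independently from $\xi_0$. Before the $i$th main patient, the pilot sample is enlarged to size $p=\lceil i^{0.9}\rceil$.

Represent $C$ by the number $R+1$. Let $\hat F_p$ be the empirical distribution function of the pilot pairs $(x,Y)$, and let $F_\theta$ be their distribution function in a working model. This model is *retained* if
$$\min_\theta\|\hat F_p-F_\theta\|_\infty\le p^{-0.4}.$$
A minimizer is denoted by $\tilde\theta$. The $i$th main patient yields a number $W_i$ as follows.

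*Case 1: some model is retained.* Use a retained model with the smallest $\psi^*(\tilde\theta)$. Let $\xi_{\tilde\theta}$ be the AC-optimal design and $u_{\tilde\theta}$ the solution of $M(\xi_{\tilde\theta},\tilde\theta)u=\nabla d^*(\tilde\theta)$ given by Lemma 6.2. Draw $x\sim\xi_{\tilde\theta}$, observe $Y$ and put
$$W_i=d^*(\tilde\theta)+u_{\tilde\theta}^T\,\nabla_\theta\log f(Y\mid x,\tilde\theta).$$

*Case 2: no model is retained.* Divide $\mathcal D$ into $\lceil p^{1/5}\rceil$ equal bins, and let $\hat\eta$ interpolate the pilot bin means linearly between the midpoints. Let $\tilde\Delta$ and $\tilde\sigma_2$ be the mean and standard deviation of the pilot controls. Let $\tilde d$ be the first solution of $\hat\eta=\tilde\Delta$, let $\tilde\beta$ be the right slope of $\hat\eta$ there, and let $\tilde\sigma_1$ be the standard deviation in the bin of $\tilde d$. Give the control with probability $\tilde w=\tilde\sigma_2/(\tilde\sigma_1+\tilde\sigma_2)$, and the dose $\tilde d$ otherwise. Put
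$$W_i=\tilde d+\frac{Y-\tilde\Delta}{\tilde\beta\tilde w}\quad\text{for the control},\qquad W_i=\tilde d-\frac{Y-\tilde\Delta}{\tilde\beta(1-\tilde w)}\quad\text{for the drug}.$$
If one of these quantities is undefined, give the control and put $W_i=L$.

The first $n_k$ patients of the working design include a deterministic number $m_k\sim n_k$ of main patients. Let $\bar W_k$ and $\hat v_k$ be the empirical mean and variance of $W_1,\dots,W_{m_k}$. The proposal has the endpoints
$$\bar W_k\pm\frac{z_k\sqrt{\hat v_k}+1}{\sqrt{m_k}},\qquad z_k^2=2\log(k+2)+4\log\log(k+2),\tag{3.2}$$
and equals $\mathcal D$ if $m_k=0$.

## 4 Optimal designs for a fixed sample size

We now consider a single analysis after $N$ patients. The design may still be sequential and may depend on $N$. Fix a natural working model. Let $\mathcal M$ consist of all response laws in the same two families, with natural parameters in the interior, whose mean curve is continuous, strictly increasing and attains $\Delta$ on $\mathcal D$.

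Let $\rho\in(0,1]$, and let $\lambda=\lambda_N\to\infty$ with $\lambda/N\to0$. A design and an interval $J_N$ are called *$\rho$-protected* if the probability of missing the target dose is

- at most $e^{-\lambda}$ throughout the working model, and
- at most $e^{-\rho\lambda}$ throughout $\mathcal M$.

With the convention $1/0=\infty$, define
$$\chi(\xi,\theta)=\frac1{\beta^2}\Big(\frac{2\sigma_1^2}{\xi(\{d^*\})}+\frac{\sigma_2^2}{\xi(\{C\})}\Big),\qquad \Psi_\rho(\theta)=\inf_\xi\max\{\psi(\xi,\theta),\ \rho\,\chi(\xi,\theta)\}.$$

**Theorem 4.1.** *(a) For any sequence of $\rho$-protected procedures, every interior point $\theta$ of $\Theta$ and every $c\in(0,1)$,*
$$P_\theta\big(|J_N|\le c\,\{8\Psi_\rho(\theta)\lambda/N\}^{1/2}\big)\to0 .$$
*(b) For every $c>1$ there are $\rho$-protected two-stage procedures for which this probability tends to $1$ at every $\theta\in\Theta$.*

In the design of part (b), the mass at $d^*$ is divided equally between the two anticipated confidence limits.

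**Corollary 4.1.** *(a) In every natural working model, $\Psi_1=\psi_3$. The corresponding allocation to the two limits and the control is $\sigma_1:\sigma_1:\sqrt2\sigma_2$.*

*(b) We have $\psi^*\le\Psi_\rho\le\psi^*+\rho\psi_3$.*

*(c) If $\psi^*=\psi_2$, then $\Psi_\rho=\psi^*$ if and only if $\rho\le(\sigma_1+\sigma_2)/(2\sigma_1+\sigma_2)$.*

The allocation in (a) is the square root rule of Dunnett (1955).

**Remark 4.1.** Take $\rho=1$ and $\lambda=\log\log N$. An error probability of about $1/\log N$ is what one obtains by dividing $\alpha$ among geometrically spaced analyses. By Theorem 4.1, intervals with this error probability on $\mathcal M$ have asymptotic length at least $\ell_N(\psi_3)$, whichever model is correct. In a common family with the sign score we have $\mathcal M\subset\mathcal P$, and yet Theorem 3.2 attains $\ell_N(\psi^*)$. The ratio $\psi_3/\psi^*$ then lies between $(3+2\sqrt2)/4\approx1.46$ and $3+2\sqrt2\approx5.83$. The reuse of the level in step 3 accounts for this difference.

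**Example 4.1.** The migraine trial of DKB has binary responses, $\mathcal D=[0,200]$, $\Delta=0.2505$ and the EMAX curve $\eta(d)=0.098+0.2052\,d/(12.3+d)$. Thus $d^*\approx35.6$.

In the EMAX model the functions $u^T\nabla_\vartheta\eta$ are exactly the polynomials of degree at most two in $\eta$. On the range of $\eta$, the standard deviation $\varphi(\eta)=\{\eta(1-\eta)\}^{1/2}$ satisfies $\varphi''\ge-10$. Therefore
$$Q(\eta)=\varphi(\Delta)+\varphi'(\Delta)(\eta-\Delta)-5(\eta-\Delta)^2\le\varphi(\eta).$$
Moreover $Q>0$ on this range, because $Q$ is concave and positive at both ends. The corresponding vector $u$ has $u^T\tilde c=\sigma_1$ and $u^TM_1u\le1$ for every design. Hence $\sigma_*=\sigma_1$ and $\psi^*=\psi_2$. (Table 2 of DKB lists a design with the doses $0$ and $200$ for this case. Under that design $d^*$ is not estimable, since a quadratic can vanish at both ends without vanishing at $\Delta$.)

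By Corollary 4.1, protection is asymptotically free for $\rho\le2/3$, with $25\%$ of the patients at each limit and $50\%$ on the control. For $\rho=1$ the proportions are $29.3\%$, $29.3\%$ and $41.4\%$, and about $46\%$ more patients are needed.

## 5 Conclusions

In a continuously monitored trial, the locally AC-optimal variance determines the best asymptotic length of a confidence sequence at almost every parameter. This length can be reached while the model and the distributional assumption serve only efficiency, and the error guarantee comes from direct comparisons with the active control. For a single analysis the same protection has a price, given by the criterion $\Psi_\rho$.

The coverage statements hold for all sample sizes. The length statements are asymptotic and hold in probability; we make no claim about expected or almost sure length. The fraction of audit patients tends to zero very slowly, and the sequences in Section 3.1 were chosen for simple proofs. They are not recommendations for a trial with a few hundred patients.

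## 6 Appendix: proofs

We begin with two standard lemmas. All minimizers are chosen Borel measurably, which is possible for continuous functions on compact sets [see Brown and Purves (1973)].

**Lemma 6.1.** *Let $P,P'$ be response laws with $P_x$ and $P'_x$ equivalent. Suppose that $\log(dP_x/dP'_x)$ has mean $K(x)$ and variance at most $v$ under $P_x$. For any sequential design, let $E$ be an event determined by the first $N$ patients and the randomization, on which $\sum_{i\le N}K(x_i)\le a$. Then, for every $z>0$,*
$$P(E)\le e^{a+z}P'(E)+Nv/z^2 .$$

*Proof.* The design cancels from the likelihood ratio, whose logarithm is $\Lambda=\sum_i\log(dP_{x_i}/dP'_{x_i})(Y_i)$. Under $P$, the difference $\Lambda-\sum_iK(x_i)$ is a sum of martingale differences with variance at most $Nv$. Hence $P(E,\Lambda>a+z)\le Nv/z^2$. Also $P(E,\Lambda\le a+z)\le e^{a+z}P'(E)$. $\square$

For parameters $\theta$ and $\theta+\delta$ of a working model, (W1) gives, uniformly in $x$ and $\theta$,
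$$K(x)=\tfrac12\delta^TI(x,\theta)\delta+o(|\delta|^2),\qquad v=O(|\delta|^2).\tag{6.1}$$

Part (a) of the next lemma is the dual form of the theorem of Elfving (1952).

**Lemma 6.2.** *(a) The function $\psi^*$ is positive and continuous. There is a Borel map $\theta\mapsto(\xi_\theta,u_\theta)$, with $u_\theta$ bounded, such that*
$$M(\xi_\theta,\theta)u_\theta=\nabla d^*(\theta),\qquad u_\theta^T\nabla d^*(\theta)=\max_xu_\theta^TI(x,\theta)u_\theta=\psi^*(\theta).$$
*(b) For each $\theta$ there is $c>0$ with $\|F_{\theta'}-F_\theta\|_\infty\ge c|\theta'-\theta|$ for all $\theta'\in\Theta$.*

*Proof.* (a) We have $\psi(\xi,\theta)=\sup_u\{2u^T\nabla d^*-u^TM(\xi,\theta)u\}$. The designs form a weakly compact convex set, so the minimax theorem gives
$$\psi^*(\theta)=\sup_u\{2u^T\nabla d^*-\max_xu^TI(x,\theta)u\}.$$
Since $M(\xi_0,\theta)$ is uniformly nonsingular, the supremum is attained in a ball that does not depend on $\theta$. This proves continuity, and positivity follows from $\nabla d^*\neq0$. Every saddle point satisfies the stated identities. The triples $(\theta,\xi,u)$ that satisfy them with $u$ in this ball form a compact set, so a Borel selection exists.

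(b) The map $\theta\mapsto F_\theta$ is differentiable in the supremum norm. Its derivative in a direction $u\ne0$ is the distribution function of the signed measure $(u^T\nabla_\theta\log f)\,dF_\theta$. This measure is nonzero because $u^TM(\xi_0,\theta)u>0$, and the bound follows near $\theta$. By (W2) and continuity in the dose, the map is injective. Compactness gives the bound elsewhere. $\square$

**Proof of Theorem 3.1.** Fix $c<c_1<c_2<1$ and an interior point $\theta_0$. Let $u=u_{\theta_0}/\sqrt{\psi^*(\theta_0)}$. At $\theta_0$ we then have $u^T\nabla d^*=\sqrt{\psi^*}$ and $\max_xu^TIu=1$. Put
$$t_k=k!,\qquad h_k=(2\log\log t_k/t_k)^{1/2},\qquad\theta^\pm=\theta\pm c_1h_ku .$$
Note that $\log\log t_k\sim\log k$. By continuity and (6.1), there are a closed ball $B$ around $\theta_0$ in the interior of $\Theta$ and a constant $G$ such that, for $\theta\in B$ and large $k$,
$$c\sqrt{\psi^*(\theta)}\,h_k<\pm\{d^*(\theta^\pm)-d^*(\theta)\}\le Gh_k,\qquad t_k\max_xK(x)\le c_1\log k.\tag{6.2}$$
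Here $K$ refers to either pair $(\theta,\theta^\pm)$.

Let $\bar J_k=J_1\cap\dots\cap J_{t_k}$ and define three events:

- $E_k(\theta)$: $d^*(\theta)\in\bar J_k$ and $|\bar J_k|\le2c\sqrt{\psi^*(\theta)}\,h_k$;
- $D_k(\theta)$: $\bar J_{k-1}$ is nonempty and has an endpoint within $Gh_k$ of $d^*(\theta)$;
- $H_k(\theta)$: $d^*(\theta)\in\bar J_{k-1}\setminus\bar J_k$.

We first show that
$$\int_BP_\theta(D_k(\theta))\,d\theta\to0.\tag{6.3}$$
Fix $m$ and put $\theta^{(i)}=\theta+iG'h_ku$ for $i=1,\dots,m$. Choose $G'$ so large that the targets $d^*(\theta^{(i)})$ are more than $2Gh_k$ apart for $\theta\in B$ and large $k$. Then at most two of the events $D_k(\theta^{(i)})$ occur.

These events depend only on the first $t_{k-1}$ patients, and $t_{k-1}h_k^2=O(k^{-1}\log k)$. By (6.1) and Pinsker's inequality, the laws of these data under $\theta^{(i)}$ and $\theta$ differ by $o(1)$ in total variation, uniformly on $B$. Hence $\sum_iP_{\theta^{(i)}}(D_k(\theta^{(i)}))\le2+o(1)$. We integrate over $B$ and use that the shifts tend to zero. This bounds the upper limit in (6.3) by $2\operatorname{vol}(B)/m$. Since $m$ is arbitrary, (6.3) follows.

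On $E_k(\theta)\setminus D_k(\theta)$, both points $d^*(\theta^\pm)$ lie in $\bar J_{k-1}$, and by (6.2) their distance exceeds $|\bar J_k|$. Therefore
$$E_k(\theta)\subset D_k(\theta)\cup H_k(\theta^+)\cup H_k(\theta^-).$$
Lemma 6.1 with $z=(\log k)^{3/4}$ gives, uniformly on $B$,
$$P_\theta(H_k(\theta^\pm))\le k^{c_2}P_{\theta^\pm}(H_k(\theta^\pm))+o(1).$$
With $r_k=\int_\Theta P_\theta(H_k(\theta))\,d\theta$ we obtain
$$\int_BP_\theta(E_k(\theta))\,d\theta\le2k^{c_2}r_k+o(1).$$

For fixed $\theta$ the events $H_k(\theta)$ are disjoint, so $\sum_kr_k\le\operatorname{vol}(\Theta)$. As $c_2<1$, it follows that $\liminf_k k^{c_2}r_k=0$. By Fatou's lemma, $\liminf_kP_\theta(E_k(\theta))=0$ for almost every $\theta\in B$. For $N=t_k$, the event in the theorem is contained in $E_k(\theta)$. To finish, cover the interior of $\Theta$ by countably many such balls and let $c\uparrow1$ along a sequence. $\square$

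**Proof of Theorem 3.3.** By symmetry we consider only the upper limit.

(a) We use the inequality of Dubins and Savage (1965). If a martingale $X_m$ starts at zero and its increments have conditional variances at most $1$, then for $a,b>0$,
$$P(X_m\ge a+bm\text{ for some }m)\le(1+ab)^{-1}.$$

Call an audit *false* if its candidate is smaller than $d^*$. By (2.2), its scores have mean at most $0$ and variance at most $1$. The candidate and the counter do not change during an audit. Conditionally on the past at its opening, a false audit with counter $j$ is therefore accepted with probability at most $\alpha_j$.

The upper limit can fall below $d^*$ only if a false audit is accepted. Suppose that the $r$th false audit is opened and that no earlier false audit was accepted. Then the earlier ones were all abandoned, so $j\ge r$. Thus the $r$th false audit is the first accepted one with probability at most $\alpha_r$. Summing gives $\sum_r\alpha_r=\alpha/2$, and the lower limit contributes the same amount.

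(b) The recursion gives $(k-1)\varepsilon_k/2\le\log n_k\le k\log2$. Hence $n_k$ grows faster than every power of $k$, $\log\log n_k\sim\log k$ and $n_{k+1}\sim n_k$. Since $A_k\le\varepsilon_k(n_{k+1}-n_k)+1$, we have $\sum_{i\le k}A_i=o(n_k)$. Moreover $\gamma_k\le\{\log(k+2)\}^{1/3}n_k^{-1/2}$. This proves (b).

For later use, note that $\varepsilon_{k+1}/\varepsilon_k=1+O(1/k)$. Therefore $A_{k+1}-A_k\sim\varepsilon_kA_k$, and summation gives
$$\sum_{i\le k}\varepsilon_i^2A_i=o(A_k).\tag{6.4}$$

(c) The working design does not use the audit data. We may therefore generate it first and then, independently for every $i$, an infinite sequence of scores at $v_i$, to be used if audit $i$ is opened. Let $S_{i,m}$ be the partial sums of this sequence.

Condition on a realization of the working design with the two assumed properties. For large $i$ we have $v_i\ge d^*+\gamma_i$, and $v_i\to d^*$. Transversality gives $q(v_i)\ge c\gamma_i$ for some $c>0$ and all large $i$. For these $i$, Chebyshev's inequality yields
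$$P\big(S_{i,m}<mq(v_i)/2\big)\le\frac{4\varepsilon_i^2A_i}{c^2m}.\tag{6.5}$$
The threshold in (3.1) is at most $mq(v_i)/2$ whenever
$$1+\frac{A_i}{m\alpha_j}\le\frac c{2\varepsilon_i}.\tag{6.6}$$

Audit $i$ can be abandoned only at one deterministic value $m\ge i^2A_i$, and its counter satisfies $j\le i$. At this $m$, the left side of (6.6) is at most $1+4/\alpha$. So (6.6) holds for large $i$, and by (6.5) audit $i$ is abandoned with probability $O(i^{-2})$. By the Borel–Cantelli lemma the counter has an almost surely finite limit $j_\infty$.

Fix $j_0$. There is $i_0$ such that (6.5) and (6.6) hold for all $i\ge i_0$, $m\ge A_i$ and $j\le j_0$. The audits with index below $i_0$ are closed by a deterministic round. An audit $i\ge i_0$ that is still open after round $k$ has failed (3.1) at $m=A_i+\dots+A_k\ge A_k$. Hence, for large $k$,
$$P(j_\infty\le j_0,\ \text{an audit is open after round }k)\le\frac4{c^2A_k}\sum_{i\le k}\varepsilon_i^2A_i .$$
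This tends to zero by (6.4).

Letting $j_0\to\infty$, we see that with probability tending to one no audit is open after round $k-1$ or after round $k$. On this event audit $k$ is opened and closed in round $k$. For $k\ge2$ it cannot have been abandoned, because $A_k<k^2A_k$. So it was accepted, and the reported limit is $v_k$, which equals $b_k+\gamma_k$ for large $k$. Dominated convergence removes the conditioning. $\square$

**Proof of Theorem 3.2.** We audit the working design of Section 3.2. Part (a) is Theorem 3.3(a). Write $\psi^\circ=\psi^*$ in case (b) and $\psi^\circ=\psi_2$ in case (c). Given the whole pilot sequence, the $W_i$ are independent. We claim that for almost every pilot sequence their conditional moments satisfy
$$\mathbb EW_i=d^*+O(i^{-0.51}),\qquad\operatorname{Var}W_i\to\psi^\circ,\qquad\sup_i\mathbb EW_i^4<\infty.\tag{6.7}$$
Each $W_i$ has finite conditional moments, so finitely many indices may be ignored.

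*Selection of the model.* Let $F$ be the true distribution function of a pilot pair. By Kiefer (1961), $P(\|\hat F_p-F\|_\infty>z/\sqrt p)\le c_1e^{-c_2z^2}$ with positive absolute constants. Thus $\|\hat F_p-F\|_\infty=o(p^{-0.4})$ almost surely. Every model containing $P$ is therefore eventually retained, and Lemma 6.2(b) gives $\tilde\theta-\theta=O(p^{-0.4})$ in it.

If a model does not contain $P$, weak continuity in the dose implies $F_\theta\ne F$ for all its parameters. By compactness this model is retained only finitely often.

*Case (b).* Eventually Case 1 applies, with a correct model. By (W1), uniformly in $x$,
$$\mathbb E_\theta\nabla_\theta\log f(Y\mid x,\tilde\theta)=I(x,\tilde\theta)(\theta-\tilde\theta)+O(|\theta-\tilde\theta|^2).$$
Lemma 6.2(a) now gives
$$\mathbb EW_i=d^*(\tilde\theta)+\nabla d^*(\tilde\theta)^T(\theta-\tilde\theta)+O(|\theta-\tilde\theta|^2)=d^*+O(i^{-0.72}).$$
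The variance is $u_{\tilde\theta}^TM(\xi_{\tilde\theta},\tilde\theta)u_{\tilde\theta}+o(1)=\psi^*(\tilde\theta)+o(1)$. By continuity and the selection rule it tends to $\psi^\circ$. The fourth moments are bounded because $u_{\tilde\theta}$ is bounded.

*Case (c).* Eventually Case 2 applies, and every bin contains of order $p^{4/5}$ pilot patients. The average of $\eta$ over a bin differs from its value at the midpoint by $O(p^{-2/5})$. Since all moments are bounded, Rosenthal's inequality and the Borel–Cantelli lemma show that the first two empirical moments in all bins, and in the control group, have errors $O(p^{-0.39})$ almost surely. Consequently, between the first and the last midpoint,
$$\sup|\hat\eta-\eta|=O(p^{-0.39}),\qquad\sup|\hat\eta'-\eta'|=O(p^{-0.19}).$$
Regularity implies that $\eta-\Delta$ changes sign at $d^*$ and that $|\eta(d)-\Delta|\ge c|d-d^*|$ for some $c>0$. So $\tilde d$ eventually exists, and
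$$\tilde d-d^*=O(p^{-0.39}),\qquad\tilde\beta-\beta=O(p^{-0.19}),\qquad(\tilde\Delta,\tilde\sigma_1,\tilde\sigma_2)\to(\Delta,\sigma_1,\sigma_2).$$
It follows that
$$\mathbb EW_i=\tilde d-\frac{\eta(\tilde d)-\Delta}{\tilde\beta}=d^*+O(p^{-0.58})=d^*+O(i^{-0.522}).$$
The variance is $\beta^{-2}\{\sigma_1^2/(1-\tilde w)+\sigma_2^2/\tilde w\}+o(1)$, which tends to $\psi_2$, and the fourth moments are bounded. This proves (6.7).

*The proposals.* We continue to condition on the pilot sequence. Let $\bar v_k=m_k^{-1}\sum_{i\le m_k}\operatorname{Var}W_i$, so that $\bar v_k\to\psi^\circ$. The Berry–Esseen theorem gives
$$P\big(|\bar W_k-\mathbb E\bar W_k|>z_k\sqrt{\bar v_k/m_k}\big)\le e^{-z_k^2/2}+O(m_k^{-1/2}).$$
By (6.7), $\mathbb E|\hat v_k-\bar v_k|=O(m_k^{-1/2})$, and hence $P(|\hat v_k-\bar v_k|>m_k^{-1/4})=O(m_k^{-1/4})$. Both probability bounds are summable in $k$. Moreover, $\mathbb E\bar W_k-d^*=o(m_k^{-1/2})$ and $z_km_k^{-1/4}\to0$.

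Thus, almost surely, the interval (3.2) contains $d^*$ for all large $k$, and its length is asymptotic to $(8\psi^\circ\log k/n_k)^{1/2}$. Parts (b) and (c) of Theorem 3.3 give the assertion along $N=N_k$. It extends to all $N$, because $J_N$ is constant between rounds and $N_{k+1}\sim N_k$. $\square$

**Proof of Corollary 3.1.** Part (a) follows from (2.3) and $0\le\sigma_*\le\sigma_1$. In a common family, equal means imply $\sigma_1=\sigma_2$.

For (b), let $V$ be the variance function of the drug family and $H$ a primitive of $V^{-1/2}$. Put $\eta(d,\vartheta)=H^{-1}(H(\eta(d))+\vartheta)$. Let $\vartheta$ and the control mean vary in small closed intervals around $0$ and $\Delta$. Conditions (W1)–(W3) hold, the last by the implicit function theorem. The information on $\vartheta$ equals $1$ at every dose, and $\nabla d^*=(-\sigma_1,1)^T/\beta$. A design with control weight $w$ therefore has $\beta^2\psi=\sigma_1^2/(1-w)+\sigma_2^2/w$. Minimizing over $w$ gives $\psi^*=\psi_2$. $\square$

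**Proof of Theorem 4.1.** Put $h=(2\lambda/N)^{1/2}$ and $\Psi=\Psi_\rho(\theta)$.

(a) Measure doses on the scale $t(d)=\{\eta(d,\vartheta)-\Delta\}/h$. Suppose that the assertion fails. Then, along a subsequence, the events
$$E_N=\{d^*\in J_N,\ |J_N|\le2ch\sqrt\Psi\}$$
have probabilities bounded away from zero. On $E_N$ write $t(J_N)=[-b_N^-,b_N^+]$. Let $\xi_N$ be the empirical design, and let $w_N^\pm$ be the fraction of all patients who receive a dose with $0<\pm t(d)<2\beta\sqrt\Psi+2$.

The vectors $(\xi_N,w_N^\pm,b_N^\pm)$ lie in a compact metric space. Along a further subsequence their laws, restricted to $E_N$, converge to a nonzero measure. Let $(\xi,w^\pm,b^\pm)$ be a point in its support, and put $w_C=\xi(\{C\})$. This point is a limit of realizations, so
$$w^++w^-\le\xi(\{d^*\}),\qquad b^++b^-\le2c\beta\sqrt\Psi.\tag{6.8}$$
For an open neighborhood $O$ of the point, let $E_N(O)$ be the event that $E_N$ occurs and the vector lies in $O$. Then $\liminf P_\theta(E_N(O))>0$. We show that
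$$(b^\pm)^2\ge\beta^2\psi(\xi,\theta),\qquad(b^\pm)^2\ge\rho\Big(\frac{\sigma_1^2}{w^\pm}+\frac{\sigma_2^2}{w_C}\Big).\tag{6.9}$$
By symmetry it suffices to consider the upper signs.

Suppose that the first inequality fails. Since $1/\psi=\inf\{u^TMu:u^T\nabla d^*=1\}$, there is a vector $u$ with $\beta u^T\nabla d^*>b^+$ and $u^TM(\xi,\theta)u<1$. For small $O$ and large $N$, the target of $\theta+hu$ is missed on $E_N(O)$. By (6.1), on this event $\sum_iK(x_i)\le a\lambda$ for some $a<1$. Lemma 6.1 with $z=\lambda^{3/4}$ gives
$$P_\theta(E_N(O))\le e^{a\lambda+\lambda^{3/4}}e^{-\lambda}+O(\lambda^{-1/2})\to0,$$
a contradiction.

Suppose that the second inequality fails. For $b>0$ we have
$$\inf_{0<y<b}\Big\{\frac{w^+(b-y)^2}{\sigma_1^2}+\frac{w_Cy^2}{\sigma_2^2}\Big\}=\frac{b^2}{\sigma_1^2/w^++\sigma_2^2/w_C}.$$
So there are $b\in(b^+,b^++1)$ and $y\in(0,b)$ for which the expression in braces is smaller than $\rho$. Let $\phi$ be the continuous function that equals the identity outside $(0,b+1)$, satisfies $\phi(b)=y$, and is linear on $[0,b]$ and on $[b,b+1]$. It is strictly increasing, and $|\phi(t)-t|\le b-y$.

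Consider the law with mean curve $\Delta+h\phi(t(d))$ and control mean $\Delta+hy$. For large $N$ it belongs to $\mathcal M$, and its target satisfies $t=b$. For small $O$ this target is missed on $E_N(O)$. The curve has been changed only at doses counted by $w_N^+$, so on this event $\sum_iK(x_i)\le a\lambda$ for some $a<\rho$. The variance bound in Lemma 6.1 is again $v=O(h^2)$. The lemma gives the same contradiction, now with the error bound $e^{-\rho\lambda}$. This proves (6.9).

In particular, $w^\pm$ and $w_C$ are positive. The function $w\mapsto(\sigma_1^2/w+\sigma_2^2/w_C)^{1/2}$ is convex and decreasing. Hence (6.9) and the first part of (6.8) give
$$\frac{b^++b^-}2\ge\beta\max\{\psi(\xi,\theta),\rho\chi(\xi,\theta)\}^{1/2}\ge\beta\sqrt\Psi .$$
This contradicts the second part of (6.8).

(b) Choose $c_1>1$ with $c_1^{3/2}<c$. Let $\mu_x(\theta)$ be the mean response at $x$. There are a finite set $\mathcal G\subset\mathcal X$ containing $C$ and a constant $c_0>0$ with
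$$\sum_{x\in\mathcal G}\{\mu_x(\theta')-\mu_x(\theta)\}^2\ge c_0|\theta'-\theta|^2\qquad(\theta,\theta'\in\Theta).\tag{6.10}$$
Indeed, by (W2) and compactness, finitely many treatments make the derivative of the mean vector injective at all $\theta$. This gives (6.10) for nearby pairs. Finitely many further treatments separate the remaining compact set of pairs.

*The design.* For a probability vector $w=(w_*,(w_x)_{x\in\mathcal G})$ with all entries at least $\epsilon>0$, put $\zeta=w_*\delta_{d^*(\theta)}+\sum_xw_x\delta_x$ and
$$\Gamma(w,\theta)=\max\Big\{\psi(\zeta,\theta),\ \frac\rho{\beta^2}\Big(\frac{2\sigma_1^2}{w_*}+\frac{\sigma_2^2}{w_C}\Big)\Big\}.$$
This function is continuous on a compact set. After enlarging $\mathcal G$ and decreasing $\epsilon$, we have $\min_w\Gamma(w,\theta)\le c_1\Psi_\rho(\theta)$ for all $\theta$.

To see this, start from a nearly optimal design and mix in a small multiple of the uniform design on the original set $\mathcal G$. Its information matrix is then uniformly nonsingular. Next move all drug mass, except the atom at $d^*$, to a fine grid. Finally mix in a small multiple of the uniform design on all arms. Each step increases the criterion by at most a factor that can be made arbitrarily close to one, uniformly in $\theta$.

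In the first stage, draw $p=\lceil N/\sqrt\lambda\rceil$ treatments from $\xi_0$ and compute the minimum distance estimate $\tilde\theta$ of Section 3.2. Kiefer's inequality and Lemma 6.2(b) give $\tilde\theta-\theta=O_P(p^{-1/2})=o_P(h)$. Let $w$ minimize $\Gamma(\cdot,\tilde\theta)$, with minimum $\tilde\Psi$. Then $\tilde\Psi\le c_1\Psi+o_P(1)$ and $\Gamma(w,\theta)=\tilde\Psi+o_P(1)$. Also $\tilde\Psi$ is bounded away from zero.

Allocate the remaining $N-p\sim N$ patients according to $w$, up to rounding. Divide the weight $w_*$ equally between the points of $\mathcal D$ nearest to
$$d_\pm=d^*(\tilde\theta)\pm c_1h\sqrt{\tilde\Psi}.$$

*The interval.* The second stage has $r=|\mathcal G|+2$ arms, with sizes $m_a$ and sample means $\bar Y_a$. Let $k_a(\cdot,\mu)$ be the Cramér rate function of the distribution with mean $\mu$ in the family of arm $a$. For a law with arm means $\mu'_a$, put
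$$D=\sum_am_ak_a(\bar Y_a,\mu'_a).$$
Under that law, given the first stage, the summands are independent. By Chernoff's bound each exceeds $z$ with probability at most $2e^{-z}$. So $D$ is stochastically dominated by $r\log2$ plus a gamma variable with shape $r$. Consequently $P(D>z+\sqrt z)\le e^{-z}$ for all $z\ge z_0(r)$.

Let $J_N$ be the smallest closed interval containing the targets of

- all laws in the working model with $D\le\lambda+\sqrt\lambda$, and
- all laws in $\mathcal M$ with $D\le\rho\lambda+\sqrt{\rho\lambda}$.

This procedure is $\rho$-protected for all large $N$. For the remaining $N$, report $\mathcal D$.

*The length.* Let $\mu_a$ and $V_a$ be the true means and variances of the arms under $\theta$. We have $\bar Y_a=\mu_a+o_P(h)$. For $y$ in the interior of the mean domain, $k_a(y,\mu')=\int_y^{\mu'}(m-y)/V(m)\,dm$, where $V$ is the variance function of the arm. Thus, uniformly over all laws with $D\le2\lambda$, we have $\mu'_a-\mu_a=O_P(h)$ and
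$$\frac D\lambda=\sum_a\frac{m_a}N\,\frac{(\mu'_a-\mu_a)^2}{h^2V_a}+o_P(1).\tag{6.11}$$

Consider a parameter $\theta'=\theta+hu$ with $D\le\lambda+\sqrt\lambda$. By (6.10), $u=O_P(1)$. Then (6.11) gives $u^TM(\zeta,\theta)u\le1+o_P(1)$, so that
$$|d^*(\theta')-d^*(\theta)|\le h\{\sqrt{\tilde\Psi}+o_P(1)\}.$$

Next consider a law in $\mathcal M$ with $D\le2\lambda$ whose target is at least $d_+$. Its mean at $d_+$ does not exceed its control mean, whereas the true difference of these means is $h\{c_1\beta\sqrt{\tilde\Psi}+o_P(1)\}$. By (6.11) and the Cauchy–Schwarz inequality,
$$\frac D\lambda\ge\frac{c_1^2\beta^2\tilde\Psi}{2\sigma_1^2/w_*+\sigma_2^2/w_C}+o_P(1)\ge c_1^2\rho+o_P(1).$$
With probability tending to one, all such laws are therefore excluded. The same holds for targets at most $d_-$.

Hence $J_N\subset[d_-,d_+]$ with probability tending to one. Since $d_+-d_-\le2h\{c_1^{3/2}\sqrt\Psi+o_P(1)\}$, the assertion follows. $\square$

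**Proof of Corollary 4.1.** Discarding all information except that at $d^*$ and $C$ shows that $\psi\le\chi$. Hence $\Psi_1=\min_\xi\chi=\psi_3$, and the minimum is attained when the masses at $d^*$ and $C$ are proportional to $\sqrt2\sigma_1$ and $\sigma_2$. This proves (a).

The lower bound in (b) is immediate. For the upper bound, mix an AC-optimal design and the design of (a) with weights proportional to $\psi^*$ and $\rho\psi_3$.

In (c) we have $\sigma_*=\sigma_1$. By (2.3), moving all drug mass to $d^*$ increases neither $\psi$ nor $\chi$. Therefore
$$\beta^2\Psi_\rho=\min_{0<w<1}\max\Big\{\frac{\sigma_1^2}{1-w}+\frac{\sigma_2^2}w,\ \rho\Big(\frac{2\sigma_1^2}{1-w}+\frac{\sigma_2^2}w\Big)\Big\}.$$
The first term attains its minimum $(\sigma_1+\sigma_2)^2$ only at $w=\sigma_2/(\sigma_1+\sigma_2)$. At this point the second term equals $\rho(\sigma_1+\sigma_2)(2\sigma_1+\sigma_2)$, which gives the stated condition. $\square$
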